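\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\begin{document}

\title{Sparse Additive Model with Unknown Analytic Link:\\ Periodicity Is the Only Computational Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparse model $Y=g(\sum_j f_j(X_j))+\epsilon$ expresses interactions through an unknown link $g$. When $g$ is not monotone, these interactions can hide the relevant variables. We determine when this happens for independent continuous covariates. A piecewise monotone link can make a relevant variable marginally independent of $Y$ exactly when an arc of its graph reappears after a horizontal shift. For every non-periodic analytic link satisfying a growth condition, the marginal signal of a variable is at least a fixed power of the size of its component, however many other variables are present. This yields one algorithm for all such links. With $s$ relevant variables among $p$, components of smoothness $\beta>1$, and sample size $n$ at least polynomial in $s\log p$, it selects variables at nearly the testing threshold, recovers the link and the components, and attains the minimax prediction rate $sn^{-2\beta/(2\beta+1)}$. Its running time is $O(np\log n)+\mathrm{poly}(n)$. In contrast, every non-constant periodic link admits models with statistical query complexity of order at least $p^s$.
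\end{abstract}

\section{Introduction}

Additive models avoid the curse of dimensionality by excluding interactions. An unknown link brings back interactions of all orders while keeping every unknown function univariate. Yuan et al.\ \cite{yuan} proposed a sparse model of this kind, GSAMUL, with spline components and a neural link that need not be monotone. Their aim is to select the variables and to estimate the link and the components together. Their theory concerns the stationarity of a bilevel iteration, and it leaves open whether any efficient procedure achieves that aim.

In fixed dimension, Horowitz \cite{hor} estimated the model from ratios of partial derivatives. Horowitz and Mammen \cite{hm} obtained optimal rates for a near-global minimizer of a non-convex criterion; their rates for the components require $g'$ to be bounded away from zero. Zhang and Lian \cite{zl} added penalized selection. Efficient high-dimensional estimators are known for the identity link \cite{rwy}, and for a monotone link of a linear index \cite{ks,ganti}. Recent work treats other nonlinear indices, such as projections onto a manifold \cite{wm} and general H\"older functions \cite{sk}.

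Without monotonicity, even finding the variables is a problem. For general smooth regression functions it requires a sample exponential in $s$ \cite{cd}. Marginal screening \cite{ffs,kt} is fast, but it rests on the assumption that each relevant variable has a marginal signal. Xu, Chen and Lafferty \cite{xcl} proved such a faithfulness property for convex regression functions. Joshi, Misiakiewicz and Srebro \cite{jms} expressed the statistical query (SQ) complexity of a fixed sparse model through its detectable sets of variables, and Damian et al.\ \cite{damian} studied transformations of $Y$ in Gaussian single-index models. Cornacchia, Mikulincer and Mossel \cite{cmm} showed that a \emph{random} shift of the design creates a first-order signal. These results do not say which links are safe for \emph{all} components.

We answer this question for independent covariates. The contributions are as follows.
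\begin{itemize}
\item \emph{Structure.} Theorem \ref{t1} characterizes the links for which marginal screening is always faithful. Theorem \ref{t2} gives a dimension-free polynomial signal bound for non-periodic analytic links.
\item \emph{Algorithm.} Theorems \ref{t3} and \ref{t4} give selection, recovery of the link and components, and minimax prediction, in time linear in $p$. No monotonicity, marginal signal condition or warm start is assumed. To our knowledge, this is the first such guarantee for the model.
\item \emph{Optimality.} Theorem \ref{t5} shows that the prediction rate cannot be improved, and that every non-constant periodic link is hard for SQ algorithms.
\end{itemize}

\section{Generalized sparse additive model}

\subsection{Problem Formulation}

We observe $n$ independent copies of $(X,Y)$, where
\begin{equation}\label{model}
Y=g(S)+\epsilon,\qquad S=\sum_{j=1}^p f_j(X_j),
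\end{equation}
and $X_1,\dots,X_p,\epsilon$ are independent. Let $J$ be the set of $j$ for which $f_j$ is not constant. The norm $\|\cdot\|_2$ is the $L^2$ norm under the design, and $\osc$ means supremum minus infimum.

A link has a \emph{repeated arc} in an interval if there are $P>0$ and a non-degenerate interval $I$, with $I$ and $I+P$ inside the given interval, such that $g(t+P)=g(t)$ on $I$. An analytic function has a repeated arc in $\R$ exactly when it is periodic. Constants count as periodic.

\subsection{Links and components}

The quantitative results use the following assumptions.

\textbf{(A1)} The link belongs to a fixed set $\mathcal G$ of functions that are real on $\R$, holomorphic on $|\mathrm{Im}\,z|<\rho$, and satisfy
\begin{equation}\label{growth}
|g(0)|\le L,\qquad |g(z)|\le L(1+|g(t)|)\quad(t\in\R,\ |z-t|<\rho).
\end{equation}
The set $\mathcal G$ is closed under locally uniform limits and contains no periodic function.

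\textbf{(A2)} $X$ is uniform on $[0,1]^p$, with $p\ge3$. The noise has a fixed unknown law with mean zero and finite variance.

\textbf{(A3)} For fixed $\beta>1$ and $B\ge2$, each $f_j$ has mean zero and H\"older-$\beta$ norm at most $B$, and $\sum_j\|f_j\|_\infty^2\le B^2$. Moreover $|J|\le s\le p$, and two components have sup norm at least $1/(Bs)$.

The H\"older norm is the maximum of the sup norms of the derivatives of order less than $\beta$ and the H\"older constant of the last one. Condition \eqref{growth} gives $|g^{(i)}(t)|\le C_ie^{C|t|}$. By Hoeffding's lemma, every partial sum of $S$ is sub-Gaussian with parameter $B$.

\begin{remark}
Any single non-periodic function satisfying \eqref{growth} can serve as $\mathcal G$. Examples are non-constant polynomials, exponentials, non-constant $\tanh$ networks of any depth, and $\sin t+\sin\sqrt2t$. The bound on $\sum_j\|f_j\|^2_\infty$ is a sup-norm version of the normalization in \cite{yuan}. It allows $s$ components of size $s^{-1/2}$, so the range of $S$ may grow with $s$. Two non-constant components are needed for identifiability \cite{hm}. Table \ref{tab} compares the guarantees.
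\end{remark}

\begin{table}[h]
\centering\caption{Guarantees for related methods.}\label{tab}
\begin{tabular}{lccccc}\hline
&\cite{rwy}&\cite{hm}&\cite{ganti}&\cite{yuan}&This paper\\\hline
Link&identity&smooth&monotone&network&analytic, non-periodic\\
Index&additive&additive&linear&additive&additive\\
Error bound for $p\gg n$&$\surd$&$\times$&$\surd$&$\times$&$\surd$\\
Error bound in polynomial time&$\surd$&$\times$&$\surd$&$\times$&$\surd$\\
Minimax rate&$\surd$&$\surd$&$\times$&$\times$&$\surd$\\\hline
\end{tabular}
\end{table}

\section{Estimation algorithm}

The algorithm uses only $\beta$ and a number $\eta>0$ that is small in terms of $\beta$. Put
\[
A=\lceil n^\eta\rceil,\quad r_n=n^{-\frac{4\beta}{4\beta+1}},\quad d=\lceil n^{\frac1{2\beta+1}}\rceil,\quad \zeta_0=\frac{\beta-1}{4\beta+4},\quad\zeta_*=\frac{\beta}{4\beta+2}.
\]
Let $\mathcal W_m$ consist of the functions $\cos(y/l)$ and $\sin(y/l)$ for integers $1\le l\le m$. Let $\mathcal W=\mathcal W_{\log n}$, and let $\Phi$ be the vector of its members. Splines and piecewise polynomials have degree $\lfloor\beta\rfloor$ in each variable. The sample is split into equal parts whose number depends only on $\beta$. Step 1 uses two parts, Step 2 uses one, and each fit in Step 3 uses a new one.

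\subsection{Step 1: Selecting active variables}

Let $\psi$ be the vector of an orthonormal basis of the mean-zero piecewise polynomials on $N=\lceil n^{2/(4\beta+1)}\rceil$ equal cells. For a bounded variable $W$, let $T_j(W)$ be the inner product of the averages of $W\psi(X_j)$ over the two parts.

The \emph{anchors} $a,b$ are the two indices with the largest values of $\max_{w\in\mathcal W}T_j(w(Y))$. The set $\hat J$ consists of the anchors and all $j\ne a$ such that $T_j(W)>Ar_n$ for some
\begin{equation}\label{W}
W=w(Y)\quad\text{or}\quad W=w(Y)1\{X_a\in I\}.
\end{equation}
Here $w\in\mathcal W$, and $I$ is one of $A$ equal cells of $[0,1]$.

\subsection{Step 2: Computing a pilot estimate}

For $j\in\hat J\setminus\{a\}$ let $M_j(z,x)=\E[\Phi(Y)\mid X_a=z,X_j=x]$, $U_j=\partial_zM_j$ and $V_j=\partial_xM_j$. Estimate $M_j$ by empirical projection onto piecewise polynomials on a square grid of side $\asymp n^{-1/(2\beta+2)}$, and differentiate within each cell. Let $x_0$ be the second coordinate of a maximizer of the estimated $\|V_b\|$ on the grid of mesh $1/n$. With $\gamma=f_b'(x_0)$, we will see that
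\begin{align}
\frac{f_j'(x)}\gamma&=\frac{\int\langle U_b,V_b\rangle(z,x_0)\,\langle U_j,V_j\rangle(z,x)\,dz}{\int\|V_b(z,x_0)\|^2\|U_j(z,x)\|^2\,dz}\qquad(j\neq a),\label{p1}\\
\frac{f_a'(z)}\gamma&=\frac{\int (f_b'(x)/\gamma)\,\langle U_b,V_b\rangle(z,x)\,dx}{\int\|V_b(z,x)\|^2\,dx}.\label{p2}
\end{align}
Insert the estimates, integrate and center, using Riemann sums of mesh $1/n$. This gives pilots $\tilde f_j$ for $f_j/\gamma$.

\subsection{Step 3: Refining the link and the components}

Let $\mathcal F$ be the set of real functions $\sum_{|k|\le A^2}c_ke^{ikt/A}$ with $\sum|c_k|^2\le A^2$. Fix a spline quasi-interpolant on $d$ equal cells \cite{dl}. This is a linear map whose B-spline coefficients are bounded by $C\|f\|_\infty$, and whose uniform error is $O(d^{-\beta})$ on H\"older balls.

A round with radius $\tau$ first replaces each $\tilde f_j$ by its quasi-interpolant and sets $\tilde S=\sum_{j\in\hat J}\tilde f_j(X_j)$. Let $\mathcal D$ be the set of additive splines in the variables $\hat J$ with all B-spline coefficients in $[-\tau,\tau]$. The round solves two convex least squares problems:
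\begin{equation}\label{ls}
\tilde F=\arg\min_{F\in\mathcal F}\|Y-F(\tilde S)\|_n^2,\qquad
(\hat F,\hat D)=\arg\min_{\mathcal F\times\mathcal D}\|Y-F(\tilde S)-\tilde F'(\tilde S)D\|_n^2 .
\end{equation}
Here $\|\cdot\|_n$ is the empirical norm on the current part, and accuracy $1/n$ in the objective suffices. Put $\hat S=\tilde S+\hat D$. Let $\hat f_j$ be its centered components, with $\hat f_j=0$ outside $\hat J$. Let $\hat g$ be the translate of $\hat F$ for which $\hat g(\sum_j\hat f_j)=\hat F(\hat S)$.

\begin{algorithm}[h]
\caption{Selection and estimation with an unknown link}\label{alg}
\begin{algorithmic}
\STATE 1. Compute $\hat J$ and the pilots, stopping if $|\hat J|>n$. Set $\zeta=\zeta_0$.
\STATE 2. Run one round with $\tau=n^{-\zeta}$. If $\zeta=\frac54\zeta_*$, output $\hat J,\hat g,(\hat f_j)$.
\STATE 3. Put $\bar\zeta=\min(\zeta,\zeta_*)$. Let $\tilde f_j$ be the $L^2$ projection of $\hat f_j$ onto piecewise polynomials on $\lceil n^{4\bar\zeta/(2\beta+1)}\rceil$ equal cells.
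\STATE 4. Set $\zeta=\frac54\bar\zeta$ and return to line 2.
\end{algorithmic}
\end{algorithm}

The number of rounds depends only on $\beta$. Cellwise sums give all the statistics for one pair $(j,w)$ in $O(n)$ operations. The total cost is therefore $O(np\log n)+\mathrm{poly}(n)$.

\section{Convergence analysis}

\subsection{When a variable can hide}

\begin{theorem}\label{t1}
Let $g$ be continuous, with finitely many monotone pieces on each bounded interval. In \eqref{model}, let each $X_j$ have a compact interval as its support, let the $f_j$ be continuous, and let the noise law be arbitrary. If $g$ has no repeated arc in the range of $S$, then $Y$ and $X_j$ are dependent for every $j\in J$. Conversely, if $g$ has a repeated arc in $\R$, there is such a model with $J=\{1,2\}$ in which $Y$ is independent of $X_1$.
\end{theorem}

\pf For the converse, let $g(t+P)=g(t)$ on a compact interval $I$. Take $f_1(X_1)$ uniform on $I$ and $f_2(X_2)$ uniform on $[0,P]$. For continuous $T$, the integral $\int_u^{u+P}T(g(t))\,dt$ has zero derivative on $I$. This gives independence.

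Now assume that there is no repeated arc, but that $Y$ is independent of $X_j$ for some $j\in J$. Let $[u_-,u_+]$ be the range of $f_j$, and let $R=S-f_j(X_j)$. The characteristic function of $\epsilon$ is non-zero near $0$, and $g(u+R)$ is bounded. Hence the law of $g(u+R)$ is the same for all $u\in[u_-,u_+]$.

A flat piece would be a repeated arc, so all pieces in the range of $S$ are strictly monotone. Choose $u_0\in(u_-,u_+)$ and put $t_1=u_0+\min\operatorname{supp}R$, in such a way that $y_0=g(t_1)$ is not the value at an endpoint of one of these pieces. For $y$ in a small interval $\mathcal N$ around $y_0$, the solutions of $g=y$ in the range of $S$ are $t_i+\xi_i(y)$, $1\le i\le M$, with $\xi_i$ continuous and $\xi_i(y_0)=0$. Let $\sigma_i=\pm1$ be the direction of the $i$th crossing, and put $\mu_i=\sigma_i\,\mathrm{Law}(t_i-u_0-R)$. Differentiating $\Pr(g(u+R)>y)$ in $u$, in the sense of distributions, gives an $h>0$ such that
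\begin{equation}\label{rel}
\sum_i\delta_{\xi_i(y)}*\mu_i=0\quad\text{on }(-h,h),\qquad y\in\mathcal N.
\end{equation}
Shrink $\mathcal N$ so that $|\xi_i|<h/(2M)$. Note that $\max\operatorname{supp}\mu_1=0$.

Finitely supported signed measures form an integral domain under convolution. Write $\deg c$ for the position of the rightmost atom of $c\ne0$. We claim that $\Delta=\det(\delta_{\xi_i(y_k)})_{k,i}$ is non-zero for some $y_1,\dots,y_M\in\mathcal N$.

Otherwise, linear algebra over the field of fractions gives $c_i$, not all zero, with $\sum_ic_i*\delta_{\xi_i(y)}=0$ for all $y\in\mathcal N$. The rightmost atom must cancel, so for each $y$ there are $i\ne i'$ with $\deg c_i+\xi_i(y)=\deg c_{i'}+\xi_{i'}(y)$. These finitely many closed conditions cover $\mathcal N$, so one of them holds on an interval. There, two distinct solutions of $g=y$ differ by a constant. This is a repeated arc, and the claim follows.

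Cramer's rule applied to \eqref{rel} gives $\Delta*\mu_1=0$ on $(-h/2,h/2)$. This interval contains $\deg\Delta$. Near that point, $\Delta*\mu_1$ is a non-zero multiple of $\delta_{\deg\Delta}*\mu_1$, which vanishes on no neighborhood of it. This is a contradiction. $\blacksquare$

\subsection{A dimension-free marginal signal}

For a bound that is uniform in $s$, we must rule out hiding for limits of indices as well. These limits need not have an extreme support point, so a different argument is needed. We use the standard facts on Bohr almost periodic functions, including Parseval's identity and Kronecker's theorem \cite{katz}. We also use van der Corput's bound \cite{stein}: $|\int_\Theta e^{i\phi}|\le C\lambda^{-1/2}$ if $|\phi''|\ge\lambda$ on the interval $\Theta$.

\begin{lemma}\label{rigid}
Let $g$ satisfy \eqref{growth}. Let $R$ be sub-Gaussian, and suppose that its characteristic function has $o(r^2)$ zeros in $[-r,r]$. If $\E g(u+R)^q$ is constant in $u\in\R$ for every integer $q\ge1$, then $g$ is periodic.
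\end{lemma}

\pf Assume that $g$ is not constant.

\emph{(a) Almost periodicity.} Choose $v$ with $\Pr(|R|\le v)\ge1/2$. On this event, \eqref{growth} gives $1+|g(u)|\le C(1+|g(u+R)|)$. The case $q=2$ shows that $g$ is bounded on $\R$, and hence on the strip. So all derivatives of $g$ are bounded on $\R$, and the law $\nu$ of $g(u+R)$ does not depend on $u$. Adding to $R$ an independent uniform variable on $[-v-1,v+1]$ produces a density bounded below on $[-1,1]$. Therefore, for all $u$ and Borel sets $E$,
\begin{equation}\label{occ}
\mathrm{Leb}\{t\in[u-1,u+1]:g(t)\in E\}\le C\nu(E).
\end{equation}

Let $\Lambda$ consist of $0$ and the real zeros of the characteristic function. If $T$ is continuous and $h=T\circ g$, then $\E h(u+R)$ is constant. So the distributional Fourier transform of $h$ is supported in $\Lambda$. Convolving $h$ with a band-limited Schwartz kernel gives a bounded function with finite spectrum, that is, a trigonometric polynomial. As $h$ is uniformly continuous, it is almost periodic with frequencies in $\Lambda$. By polynomial approximation of $T$, these frequencies also lie in the countable group $\Gamma$ generated by those of $g$.

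For a homomorphism $\chi$ from $\Gamma$ to the unit circle, let $g_\chi$ be obtained by multiplying each Fourier coefficient $c_\lambda(g)$ by $\chi(\lambda)$. By Kronecker's theorem, $g_\chi$ is a uniform limit of translates of $g$. It is thus analytic with the same bounds, and $T\circ g_\chi$ has coefficients $\chi(\lambda)c_\lambda(T\circ g)$. Pointwise convergence of $\chi$ implies uniform convergence of $g_\chi$.

\emph{(b) Good levels.} Call an interior point $y$ of the range of $g$ \emph{good} if $\nu([y-\delta,y+\delta])=O(\delta)$. By Lebesgue's differentiation theorem, almost every point of the range is good. For good $y$ there is $c>0$ such that $|g-y|<c$ implies $|g'|\ge c$. Otherwise there are points at which $g\to y$ and $g'\to0$, and then \eqref{occ} and the bound on $g''$ give $\nu([y-\delta,y+\delta])\ge c'\sqrt\delta$ for small $\delta$. The same implication holds for every $g_\chi$. In particular, the solutions of $g_\chi=y$ are uniformly separated.

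\emph{(c) Finitely many phases determine the crossings.} Fix a good $y$ and a homomorphism $\chi_0$. Let $t_i$ be the solutions of $g_{\chi_0}=y$, with crossing signs $\sigma_i$. For $\chi$ near $\chi_0$, the solutions of $g_\chi=y$ are $t_i+\xi_i(\chi)$, and $\|\xi(\chi)\|_\infty\to0$ as $\chi\to\chi_0$.

Take a real Schwartz function $K_0$ with spectrum in $[-1,1]$ and $K_0'(0)=1$, and put $K(t)=K_0(rt)$. By (b), $1\{g_\chi>y\}*K'$ is a uniform limit of functions $(T\circ g_\chi)*K'$ with $T$ continuous. Evaluating it at $t_j$ gives
\begin{equation}\label{phase}
\Psi(\xi)_j:=\sum_i\sigma_iK(t_j-t_i-\xi_i)=\sum_{\lambda\in\Gamma\cap\Lambda,\ |\lambda|\le r}b_\lambda\chi(\lambda)e^{i\lambda t_j}\qquad\text{at }\xi=\xi(\chi),
\end{equation}
where the $b_\lambda$ do not depend on $\chi$. Separation and the decay of $K$ make $\Psi$ a smooth map on $\ell^\infty$. Its derivative at $0$ has diagonal entries $\pm r$ and off-diagonal absolute row sums $o(r)$, so it is invertible for large $r$. By the inverse function theorem, near $\chi_0$ the sequence $\xi(\chi)$ is a smooth function of the finitely many values $\chi(\lambda)$ in \eqref{phase}.

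\emph{(d) Commensurable frequencies.} Suppose that $\Gamma\subset\omega\mathbb Q$. Put $P_k=2\pi k!/\omega$ and $\chi_k(\lambda)=e^{i\lambda P_k}$. For each $\lambda\in\Gamma$, we have $\chi_k(\lambda)=1$ for large $k$. By (c) with $\chi_0=1$, each good $y$ has a $k$ such that $g(t+P_k)=g(t)$ whenever $g(t)=y$. Uncountably many levels share the same $k$. By analyticity, $P_k$ is a period.

\emph{(e) Incommensurable frequencies are impossible.} Suppose that $g$ has non-zero frequencies $\lambda_1,\lambda_2$ with irrational ratio. Choose a $\mathbb Q$-linear real function $\ell$ on the span of $\Gamma$ with $\ell(\lambda_1)=0$ and $\ell(\lambda_2)=1$. Put $\chi_\theta=e^{i\theta\ell}$ and $F(\theta,t)=g_{\chi_\theta}(t)$. By (c), for good $y$ the set $\{F=y\}$ is, near each of its points, the graph of a smooth function $t(\theta)$.

We claim that $t''=0$. If not, $|t''|$ is bounded below on an interval $\Theta$. Let $T_0$ be smooth and supported in $[-1,1]$, with $T_0(0)=1$. Let $c_\lambda$ be the coefficients of $h=T_0(r(g-y))$. They are summable, because $c_\lambda=O(|\lambda|^{-3})$. On $\Theta$ we have
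\[
1=\sum_\lambda c_\lambda e^{i(\theta\ell(\lambda)+\lambda t(\theta))}.
\]
Average over $\Theta$, and apply van der Corput's bound and the Cauchy--Schwarz inequality:
\[
1\le C\Big(\sum_\lambda|c_\lambda|^2\big(1+\lambda^2/r^2\big)\Big)\Big(\sum_{\lambda\in\Lambda}\frac1{(1+|\lambda|)(1+\lambda^2/r^2)}\Big).
\]
The first factor is the mean of $h^2+h'^2/r^2$. It is $O(1/r)$ by \eqref{occ}, since $y$ is good. The second factor is at most $C+\sum_{k\ge0}o(2^k)\min(1,r^24^{-k})=o(r)$. Letting $r\to\infty$ gives a contradiction, which proves the claim.

Each good level set is closed and locally straight, so it is a union of whole lines. Lines of different levels cannot meet, so all these lines have one slope $v$. Thus $F(\theta,t+v\theta)=g(t)$ whenever $g(t)$ is good, and by analyticity for all $t$. Comparing coefficients gives $\ell(\lambda)+v\lambda=0$ for both $\lambda_1$ and $\lambda_2$. This is impossible. $\blacksquare$

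Let $\mathcal R$ be the set of finite sums $R=\sum Z_i$ of independent centered variables with $\sum\|Z_i\|_\infty^2\le B^2$. For $R$ independent of $\epsilon$, write
\[
H_w(u)=\E\,w(g(u+R)+\epsilon).
\]
Each derivative of $H_w$ is bounded on $[-4B,4B]$, uniformly in $g\in\mathcal G$, $R\in\mathcal R$ and $w\in\bigcup_m\mathcal W_m$.

\begin{theorem}\label{t2}
Under (A1) there are $m,k$ and $c>0$, depending only on $\mathcal G$, $B$ and the noise law, such that for all $g\in\mathcal G$, $R\in\mathcal R$ and intervals $I\subset[-4B,4B]$,
\begin{equation}\label{signal}
\max_{w\in\mathcal W_m}\osc_I H_w\ge c|I|^k.
\end{equation}
In particular, under (A1)--(A3), for all $p$, $s$ and $j$,
\[
\max_{w\in\mathcal W_m}\Var\E[w(Y)\mid X_j]\ge c\|f_j\|_\infty^{3k}.
\]
\end{theorem}

\pf We first show that every limit in law $R$ of sums $\sum_iZ_{n,i}\in\mathcal R$ satisfies the hypothesis on zeros in Lemma \ref{rigid}. Order the summands by decreasing sup norm, so that $\|Z_{n,i}\|_\infty\le B/\sqrt i$. Along a subsequence, $Z_{n,i}\to Z_i$ in law and $\|Z_{n,i}\|_\infty\to a_i$, with $\sum a_i^2\le B^2$.

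A centered $Z$ with $|Z|\le a$ satisfies $|\E e^{i\lambda Z}|\ge e^{-\lambda^2a^2}$ when $|\lambda|a\le1$. For fixed $\lambda$, the factors with $i>B^2\lambda^2$ therefore have a product of modulus at least $e^{-\lambda^2B^2}$. So every real zero of the characteristic function of $R$ is a zero for some $Z_i$. The function for $Z_i$ has no zero in $[-r,r]$ if $a_ir<1$. It always has at most $ea_ir$ zeros there, by Jensen's formula. The total count is at most
\[
er^2\sum_i\frac{a_i}r\,1\{a_i\ge1/r\}=o(r^2),
\]
because each term is at most $a_i^2$ and tends to zero.

Next we claim that, for some $k$ and $c>0$,
\begin{equation}\label{der}
\max_{w\in\mathcal W_k}\max_{1\le i\le k}|H_w^{(i)}(u)|\ge c\qquad(g\in\mathcal G,\ R\in\mathcal R,\ |u|\le4B).
\end{equation}
Otherwise, take violations with $c=1/k$ and let $k\to\infty$. By Montel's theorem and tightness, a subsequence of $(g,R,u)$ converges, with limit link in $\mathcal G$. Exponential growth and sub-Gaussian tails allow passage to the limit in all derivatives. Since $\E e^{i\epsilon/l}\ne0$ for large $l$, the limit $(g,R,u_0)$ satisfies
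\[
\partial_u^{\,j}\,\E e^{i\omega g(u+R)}\big|_{u=u_0}=0\qquad(j\ge1,\ \omega=1/l,\ l\text{ large}).
\]
The left side is smooth in $\omega$, so all its $\omega$-derivatives vanish at $0$. Hence $\E g(u+R)^q$ has all its $u$-derivatives zero at $u_0$. This function is holomorphic in the strip, so it is constant. Lemma \ref{rigid} makes $g$ periodic, contrary to (A1).

By \eqref{der} and Taylor's formula, the oscillation on an interval of length $h\le1$ is at least $c'h^k-Ch^{k+1}$. Taking $h=\min(|I|,h_0)$ for a small constant $h_0$ proves \eqref{signal}.

Finally, $\E[w(Y)\mid X_j]=H_w(f_j(X_j))$ with $R=S-f_j(X_j)$, and the range of $f_j$ has length at least $\|f_j\|_\infty$. A function on $[0,1]$ with bounded Lipschitz constant has variance at least a constant times the cube of its oscillation. $\blacksquare$

\begin{remark}
Locating a spectrum in the zero set of a Fourier transform is a basic tool for tilings of the line \cite{kl} and for location families \cite{bond}. An implicit function argument for perturbed point sequences, due to Kargaev, was used in \cite{klev} to construct non-periodic tilings. Analytic dependence on the shift is also exploited in \cite{cmm}. In the algorithm, derivative ratios come from \cite{hor}, and a linearized step from a pilot is used for a known link in \cite{hm04}.
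\end{remark}

\subsection{Variable selection}

From now on $s\log p\le n^\kappa$, and constants may depend on $\mathcal G,B,\beta,\eta$ and the noise law. The letter $Q$ denotes a quantity $(s\log p)^C\exp(C(\log n)^{2/3})$, where $C$ may change between occurrences. There are finitely many occurrences, so we can fix $\kappa>0$ small enough that each $Q$ is at most $\sqrt A$ for large $n$. We write $x\preceq y$ if $x\le A^{C_0}y$ for an absolute constant $C_0$. Thus a small $\eta$ makes such a factor smaller than any given positive power of $n$ that depends only on $\beta$.

Inequality \eqref{signal} and the bound on $H_w''$ have the following consequence.
\begin{quote}
$(*)$ Each interval in $[-4B,4B]$ of length at least $1/Q$ has a subinterval of length at least $1/Q$ on which $|H_w'|\ge1/Q$ for one $w\in\mathcal W_m$. The same holds for $g'$.
\end{quote}
For the last sentence, take $R=0$ and note that $\osc H_w\le\osc g$.

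\begin{theorem}\label{t3}
Assume (A1)--(A3) and $0<\eta\le\eta_0(\beta)$. There is $\kappa>0$ such that, if $n$ is large and $s\log p\le n^\kappa$, then with probability at least $1-1/n$,
\[
\{j:\|f_j\|_2\ge A^2n^{-2\beta/(4\beta+1)}\}\subset\hat J\subset J,
\qquad \|f_a\|_\infty,\ \|f_b\|_\infty\ge1/Q.
\]
\end{theorem}

\pf For $W$ as in \eqref{W}, let $\theta=\E W\psi(X_j)$ and $v=\Var\E[W\mid X_j]$. The function $\E[W\mid X_j=x]$ has bounded H\"older norm, so $0\le v-\|\theta\|^2\le Cr_n$.

For a unit vector $e$, the variable $W\langle e,\psi\rangle$ has variance at most $1$ and is bounded by $C\sqrt N$. By Bernstein's inequality its average deviates by at most $Q/\sqrt n$, except with probability $(np)^{-10}$. Apply this to the first average $\hat\theta$ along the coordinates and along $\theta$. Apply it conditionally to the second average along $\hat\theta$. This gives $|T_j(W)-\|\theta\|^2|\le Q(\|\theta\|/\sqrt n+\sqrt N/n)$, and hence
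\begin{equation}\label{T}
v/2-Qr_n\le T_j(W)\le2v+Qr_n.
\end{equation}
By a union bound, \eqref{T} holds for all $j,w,I$ and all possible anchors.

By (A3) and Theorem \ref{t2}, two variables have $v\ge1/Q$ for some $W=w(Y)$. So do the anchors, by \eqref{T}. Since $v\le C\|f_j\|_\infty^2$, the bound for $f_a$ and $f_b$ follows. If $j\notin J$, then $v=0$ for every $W$, so $j\notin\hat J$.

Let $j\ne a$ satisfy $\|f_j\|_2^2\ge A^4r_n$. Apply $(*)$ to the range of $f_a$, with $R=S-f_a(X_a)-f_j(X_j)$. We obtain $z_0$, $w$ and $Q_1$ of the form $Q$ such that $|H_w'|\ge1/Q_1$ within distance $2/Q_1$ of $f_a(z_0)$.

If $\|f_j\|_\infty>1/Q_1$, Theorem \ref{t2} and \eqref{T} show that $j$ is selected. Otherwise let $I$ be the cell containing $z_0$. On the range of $f_j$, the function $u\mapsto\int_IH_w(f_a(z)+u)\,dz$ is monotone, with absolute slope at least $1/(AQ_1)$. For $W=w(Y)1\{X_a\in I\}$ this gives $v\ge\|f_j\|_2^2/(AQ_1)^2\ge A^2r_n/Q$. Again $j$ is selected. $\blacksquare$

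The threshold is within a factor of order $n^{2\eta}$ of the minimax rate for testing a single H\"older function \cite{ing}.

\subsection{Estimation}

The first lemma separates the link from the components without using monotonicity.

\begin{lemma}\label{stab}
Under (A1)--(A3), for every measurable $h$ and every square integrable $D=\sum_{j\in J}D_j(X_j)$,
\[
\inf_{c_0,c_1}\|D-c_0-c_1S\|_2\le s^C\|h(S)+g'(S)D\|_2 .
\]
\end{lemma}

\pf In this proof $Q$ stands for a power of $s$; statement $(*)$ remains valid. Let $\delta$ be the norm on the right. By Markov's inequality, for any two coordinates we can freeze the others so that their contribution $r$ to $S$ satisfies $|r|\le2B$ and the conditional norm is at most $2\delta$.

Let $f_1,f_2$ be the two components singled out in (A3), and freeze the others. Since $\beta>1$, each of $f_1,f_2$ has an interval of length $1/Q$ on which its derivative is at least $1/Q$ in absolute value. By $(*)$, we can then use $u=f_1(x_1)$ and $v=f_2(x_2)$ as coordinates on a square of side at least $1/Q$ on which $|g'(u+v+r)|\ge1/Q$. Divide by $g'$ and rescale the square to $[0,2]^2$. We obtain a function $E(u,v)=k(u+v)+d_1(u)+d_2(v)$ of norm at most $Q\delta$, where $d_i$ represents $D_i$. For $u,t\in[0,1]$,
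\[
\int_0^1\{E(u+t,v)-E(u,v+t)\}\,dv=d_1(u+t)-d_1(u)-c(t),
\]
and this function of $(u,t)$ has norm at most $Q\delta$. Integrate it against $\varphi(t)$ and against $\varphi'(t)$, where $\varphi$ is a smooth density supported in $(0,1)$. With $\bar d(u)=\int d_1(u+t)\varphi(t)\,dt$, both $\bar d-d_1$ and $\bar d'$ are within $Q\delta$ of constants. So $d_1$ is within $Q\delta$ of an affine function in $L^2[0,1]$.

Subtracting $c_0+c_1S$ from $D$ can be compensated by changing $h$. We may therefore assume that $D_1$, as a function of the original coordinate $u$, has norm at most $Q\delta$ on an interval $I$ of length at least $1/Q$. For $j\ne1$, freeze all coordinates except $1$ and $j$. For some constant $c$, the function
\[
e(x)=\|h+(D_j(x)+c)g'\|_{L^2(I+r+f_j(x))}
\]
satisfies $\|e\|_2\le Q\delta$. If $|x-x'|\le|I|/(2B)$, the two windows overlap in length at least $|I|/2$. By $(*)$, $|D_j(x)-D_j(x')|\le Q(e(x)+e(x'))$. Integrate this over equal and adjacent cells of width $\asymp|I|/B$, and sum along the cells. It follows that $D_j$ is within $Q\delta$ of a constant.

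In particular this holds for $D_2$, so the same argument with $1$ and $2$ exchanged treats $D_1$. Summing the variances completes the proof. $\blacksquare$

Put $e_n=\sqrt s\,n^{-\beta/(2\beta+1)}$. We work on the event of Theorem \ref{t3} and condition on the parts of the sample already used.

\begin{lemma}\label{round}
Let $\tau=n^{-\zeta}$ with $\zeta_0\le\zeta\le\frac54\zeta_*$. Suppose that $\max_{j\in\hat J}\|\tilde f_j-f_j/\gamma\|_\infty=o(\tau)$ for some $1/Q\le|\gamma|\le Q$. Put $t_n=e_n+A^{C_0}\tau^2$ for a suitable absolute $C_0$. For fixed $\alpha>0$ and large $n$, with probability at least $1-\alpha$ one round gives
\[
\|\hat F(\hat S)-g(S)\|_2\le C_\alpha t_n,\qquad \sum_j\|\gamma'\hat f_j-f_j\|_2^2\le C_\alpha s^Ct_n^2
\]
for some $\gamma'$ with $\gamma'/\gamma\in[1/2,2]$.
\end{lemma}

\pf \emph{(a) Approximation.} Multiply $g$ by a smooth cutoff that equals $1$ on $[-T,T]$ and vanishes outside $[-2T,2T]$, where $T=(\log n)^{2/3}$. Call the result $g_0$. Each derivative of $g_0$ is bounded by $Q$. Also $g_0(S)$ and $g_0'(S)$ are within $1/n$ of $g(S)$ and $g'(S)$ in $L^2$.

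The support of $g_0(\gamma\,\cdot)$ lies in $[-A,A]$, as do the values of all indices below. Its Fourier coefficients on $[-\pi A,\pi A]$ are at most $Q(A/|k|)^q$ for each fixed $q$. Truncation therefore gives $G\in\mathcal F$ within $1/n$ of it in $C^1[-A,A]$.

Let $S_0=\sum_{\hat J}f_j/\gamma$, and let $S^*$ be the sum of the centered quasi-interpolants of its terms. Then $D^*=S^*-\tilde S$ lies in $\mathcal D$, and $S_0,S^*,\tilde S$ differ uniformly by $\preceq\tau$. The omitted components satisfy
\begin{equation}\label{omit}
\|S-\gamma S_0\|_2\le A^2\sqrt{sr_n}.
\end{equation}
Since $\frac{2\beta}{4\beta+1}>\frac\beta{2\beta+1}$, this is at most $e_n$ even after multiplication by $A^{C_0}$. The difference $\gamma(S_0-S^*)$ is a sum of at most $s$ independent centered terms bounded by $Cd^{-\beta}$. It is thus bounded by $1$ and has $L^4$ norm at most $Ce_n$. The bound $|g_0'(t)|\le Ce^{C|t|}$ and the Cauchy--Schwarz inequality give
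\begin{equation}\label{approx}
\|G(S^*)-g(S)\|_2\le Ce_n.
\end{equation}

\emph{(b) Derivatives.} If $h$ is a difference of two members of $\mathcal F$, then $\|h^{(q)}\|_\infty\le4A^{q+2}$. We claim that
\begin{equation}\label{interp}
\|h'(\tilde S)\|_2\preceq\|h(\tilde S)\|_2+\tau.
\end{equation}
We may replace $\tilde S$ by $S_0=Z+R$, where $Z=f_a(X_a)/\gamma$. The range $I$ of $Z$ has length at least $1/Q$. As $f_a$ is Lipschitz, the law of $Z$ dominates $1/Q$ times Lebesgue measure on $I$. On subintervals of length $A^{-2}$, Taylor's formula and the equivalence of norms on polynomials give
\[
\sup_{u\in I}h'(u+R)^2\le C_q\Big(A^6\int_Ih(u+R)^2du+A^{8-2q}\Big).
\]
Taking expectations, with $q$ large, proves \eqref{interp}.

\emph{(c) Least squares.} Each class in \eqref{ls} lies in a linear space of dimension at most $Csd$. Let $\hat M$ be the fit and $M$ any fixed member. Comparing their objective values gives
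\[
\|\hat M-M\|_n\le2\|g(S)-M\|_n+2\|\Pi\epsilon\|_n+n^{-1/2},
\]
where $\Pi$ is the empirical projection onto that space and $\E\|\Pi\epsilon\|_n^2\le Ce_n^2$.

Divide the Fourier coefficients by $A$ and the spline coefficients by $\tau\sqrt{sd}$. Members then have the form $\langle\theta,\phi(X)\rangle$, with $\|\theta\|\le C$ and $\|\phi\|^2\preceq1+\tau^2d$. Let $\Sigma$ and $\Sigma_n$ be the population and empirical second moment matrices of $\phi$, and put $\lambda=d/n+\tau^4$. Then $\|\phi\|^2/\lambda\preceq n/d+\sqrt{nd}\preceq n/d$.

We apply the matrix Bernstein inequality \cite{tropp} to $(\Sigma+\lambda I)^{-1/2}\phi$. For random vectors with squared norm at most $L_0$ and second moment matrix at most $I$, it bounds the probability of an empirical deviation $1/2$ in operator norm by twice the dimension times $e^{-cn/L_0}$. So $2\Sigma_n+\lambda I-\Sigma$ is positive semidefinite with probability $1-o(1)$. With Markov's inequality, we get with probability at least $1-\alpha/2$ that
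\begin{equation}\label{oracle}
\|\hat M-g(S)\|_2\le C_\alpha\big(\|M-g(S)\|_2+e_n+\tau^2\big).
\end{equation}

\emph{(d) Prediction.} For the first fit take $M=G(\tilde S)$. Then \eqref{approx}--\eqref{oracle} give $\|(\tilde F'-G')(\tilde S)\|_2\preceq\tau$. For the second fit take $M=G(\tilde S)+\tilde F'(\tilde S)D^*$. Taylor's formula gives $\|M-G(S^*)\|_2\preceq\tau^2$, so this fit is within $C_\alpha t_n$ of $g(S)$.

It follows that $\|(\hat F-G)(\tilde S)\|_2\preceq\tau$, and by \eqref{interp} the same holds for the derivatives. Hence $\hat F(\hat S)$ differs from the fit $\hat F(\tilde S)+\tilde F'(\tilde S)\hat D$ by $\preceq\tau^2$ in $L^2$. This proves the first bound.

\emph{(e) Components.} Put $D=\gamma(\hat S-S_0)$ and $h(t)=\hat F(t/\gamma)-g(t)$. We have $\|D\|_\infty\preceq\tau$ and $\|\hat F'(S_0)-\gamma g'(S)\|_2\preceq\tau$. Expanding $\hat F(\hat S)$ around $S_0$ and using \eqref{omit} gives $\|h(S)+g'(S)D\|_2\le C_\alpha t_n$. By Lemma \ref{stab} and \eqref{omit}, there are $c_0,c_1$ with
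\[
\|\gamma\hat S-c_0-(1+c_1)S\|_2\le C_\alpha s^Ct_n.
\]
As $\Var S\ge1/Q$, we have $|c_1|\preceq\tau$. Take $\gamma'=\gamma/(1+c_1)$ and use the orthogonality of centered components. $\blacksquare$

\begin{theorem}\label{t4}
Assume (A1)--(A3) and $0<\eta\le\eta_0(\beta)$. There are $\kappa>0$ and $K$ with the following property. For each $\alpha>0$, if $n\ge n_0(\alpha)$ and $s\log p\le n^\kappa$, then with probability at least $1-\alpha$ the output of Algorithm \ref{alg} satisfies
\[
\Big\|\hat g\Big(\sum_j\hat f_j\Big)-g(S)\Big\|_2^2\le C_\alpha\,s\,n^{-\frac{2\beta}{2\beta+1}},
\]
and, for some $\gamma\ne0$,
\[
\sum_j\|\gamma\hat f_j-f_j\|_2^2\le C_\alpha\,s^Kn^{-\frac{2\beta}{2\beta+1}},\qquad
\|\hat g(S/\gamma)-g(S)\|_2\le A^4n^{-\frac{\beta}{2\beta+1}}.
\]
\end{theorem}

\pf We begin with the pilot. Let $\mathbf H_j=(H_w)_{w\in\mathcal W}$, with $R=S-f_a(X_a)-f_j(X_j)$. Then $M_j(z,x)=\mathbf H_j(f_a(z)+f_j(x))$. So $U_j=f_a'\mathbf H_j'$ and $V_j=f_j'\mathbf H_j'$, which gives \eqref{p1} and \eqref{p2} once the denominators are shown to be positive.

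By Bernstein's inequality, all projection coefficients have error at most $Q/\sqrt n$ with probability $1-o(1)$. With $h$ the side of the grid, the estimates of $U_j$ and $V_j$ thus have uniform error at most
\[
Q(h^{\beta-1}+h^{-2}n^{-1/2})\le Qn^{-2\zeta_0}.
\]
By \eqref{signal}, $\sup\|V_b\|\ge1/Q$. The choice of $x_0$ then gives $1/Q\le|\gamma|\le B$. The denominator of \eqref{p1} equals
\[
\gamma^2\int f_a'(z)^2\,\|\mathbf H_b'(f_a(z)+f_b(x_0))\|^2\,\|\mathbf H_j'(f_a(z)+f_j(x))\|^2\,dz.
\]
Applying $(*)$ twice gives a subinterval of the range of $f_a$, of length at least $1/Q$, on which both norms are at least $1/Q$. The function $f_a$ crosses this subinterval, so by the Cauchy--Schwarz inequality the denominator is at least $1/Q$ for every $x$. The denominator of \eqref{p2} is bounded below in the same way. The Riemann sums add an error of at most $Qn^{-\min(1,\beta-1)}$. The pilots therefore have uniform error $Qn^{-2\zeta_0}=o(n^{-\zeta_0})$, and Lemma \ref{round} applies to the first round.

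After a round, $\|\hat f_j-f_j/\gamma'\|_2\preceq t:=n^{-2\bar\zeta}$. Projection on cells of width $h\asymp t^{2/(2\beta+1)}$ gives uniform error
\[
\preceq h^{-1/2}t+h^\beta\preceq t^{2/3}=n^{-4\bar\zeta/3}.
\]
For small $\eta$ this error is $o(n^{-5\bar\zeta/4})$, so Lemma \ref{round} applies to the next round.

In the last round $\zeta=\frac54\zeta_*$, so $t_n\le2e_n$. A union bound over the rounds gives the first two claims. The third follows from them, because $\|\hat g'\|_\infty\le2A^3$ and $|\gamma|\ge1/Q$. $\blacksquare$

\subsection{Lower bounds}

An SQ algorithm with tolerance $t$ submits functions $\phi(x,y)\in[-1,1]$ and receives $\E\phi(X,Y)$ up to an adversarial error $t$.

\begin{theorem}\label{t5}
Assume (A2) with $\epsilon\sim N(0,\sigma^2)$, and let $2\le s\le p$.

(i) Fix a known $g\in\mathcal G$. If $n$ is large and $s\le n^\kappa$, every estimator of $g(S)$ has squared error at least $c\,s\,n^{-2\beta/(2\beta+1)}$ with probability at least $1/2$ under some model satisfying (A3).

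(ii) Let $g$ be continuous and non-constant, with period $P$. Consider the models $f_j(x)=P(x-\frac12)1\{j\in J\}$ with $|J|=s$, which satisfy (A3) for some $B=B(P,s)$. An SQ algorithm that finds $J$ with probability $2/3$ in each of these models needs at least
\[
t^2e^{-(\osc g)^2/\sigma^2}\Big(\frac23\binom ps-1\Big)
\]
queries.
\end{theorem}

\pf (i) Start from $f_1=f_2=\frac B4(x-\frac12)$, with all other components zero. Choose a rectangle inside $(0,1)^2$ on which $|g'(f_1+f_2)|$ is bounded below. Add to each of the first $s$ components $d$ disjoint smooth mean-zero bumps of width $\asymp1/d$ and height $\pm c_0d^{-\beta}$. For $j=1,2$, place them within the sides of the rectangle. For small $c_0$, (A3) holds, and the total perturbation tends to zero uniformly.

The bumps are orthogonal, also when $(x_1,x_2)$ is restricted to the rectangle. So the squared distance between two regression functions is $\asymp c_0^2d^{-2\beta-1}$ times the Hamming distance between their signs. The Varshamov--Gilbert bound gives $e^{csd}$ models at mutual squared distance $\asymp c_0^2e_n^2$. Their Kullback--Leibler divergences are $O(c_0^2sd)$. Fano's inequality gives the claim.

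(ii) We use the orthogonality argument known from parities \cite{blum}. The density $q$ of $Y$ is the same for all $J$. Let $P_0$ be the product of the marginals of $X$ and $Y$. The likelihood ratio is $L_J=\varphi_\sigma(y-g(S_J))/q(y)$, where $\varphi_\sigma$ is the noise density and $S_J$ is the index.

For $J\ne J'$, the indices $S_J$ and $S_{J'}$ are independent and uniform modulo $P$. Hence the functions $L_J-1$ are orthogonal in $L^2(P_0)$. By Jensen's inequality applied to $1/q$, their squared norms are at most $C_g=e^{(\osc g)^2/\sigma^2}$. By Bessel's inequality, the answer $\E_{P_0}\phi$ is invalid for at most $C_g/t^2$ sets $J$.

Let the oracle give this answer whenever it is valid. For each value of its random seed, an algorithm with $M$ queries is then correct for at most $1+MC_g/t^2$ sets. Averaging over $J$ proves the bound. $\blacksquare$

\section{Examples}

\emph{The two links simulated in \cite{yuan}.} The link $e^{t/4}$ is covered by Theorems \ref{t2}--\ref{t4}. The link $3\sin t$ is periodic. In that simulation the index ranges over an interval of length $3/2<2\pi$, so there is no repeated arc, and Theorem \ref{t1} shows that both variables are visible. With wider components, Theorem \ref{t5} shows that the same link is SQ-hard.

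\emph{Transforming $Y$ is necessary.} Let $g(t)=\sin t+\sin\sqrt2t$. Take $m$ linear components with range of length $2\pi$ and $m$ with range of length $\sqrt2\pi$. The conditional mean of $Y$ given any $m-1$ variables is zero. Nevertheless, Algorithm \ref{alg} finds all $2m$ variables in time linear in $p$.

\emph{Connected supports are necessary.} The link $t^2$ has no repeated arc, but $(X_1+X_2)^2$ is independent of $X_1$ for independent uniform signs.

\emph{The count in Lemma \ref{rigid} is critical.} In the spirit of \cite{ksar}, let $g=\mathrm{Re}\,\phi$ with $\phi(t)=e^{i\sqrt2t}(2e^{it}-1)/(2-e^{it})$. This link is analytic and not periodic. Since $|\phi|=1$, all powers of $g$ have frequencies in $\pm(\mathbb N_0+\sqrt2\,\mathbb N_0)$, which has $O(r^2)$ points in $[-r,r]$. So the spectral argument needs the bound $o(r^2)$, and this is exactly what the normalization in (A3) supplies.

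\section{Conclusions}

For independent uniform covariates and analytic links satisfying \eqref{growth}, periodicity is the only obstruction to learning the sparse additive model in time linear in $p$. Every non-periodic link permits selection and minimax prediction by one algorithm, and every non-constant periodic link contains an SQ-hard family. The constants $k$ and $\kappa$ come from a compactness argument and are not explicit. Their optimal values, the dependence on $s$ of the component error, and the case of dependent covariates remain open.

\end{document}
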